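# FedCDD: Near-Optimal Client-Side Correction of Non-IID Data via Drift Centering and Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDC corrects data heterogeneity with a drift variable that each client stores and adds to its upload. We ask how fast such client-side correction can be when the server is left exactly as in FedAvg and samples $C$ of $N$ clients per round. For quadratic losses with condition number $\kappa$, the best time-invariant linear client rule needs

$$\frac NC+\sqrt\kappa+\frac{\sqrt{N\kappa}}{C^{3/4}}$$

rounds per constant-factor reduction of the error, up to a factor $O(\log N)$. The upper bound is attained by a new method with centered and delayed drift (FedCDD). On all smooth strongly convex losses, FedCDD attains the same bound with $C^{2/3}$ in place of $C^{3/4}$. Both improve on the $N/C+\sqrt{N\kappa/C}$ guarantee of FedDyn and 5GCS, whose servers store more. The lower bound also shows that one extra vector on the server is worth a polynomial factor that linear client rules cannot recover with any finite memory.

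## 1. Introduction

In federated learning (FL), a server trains a model with clients whose data follow different distributions. The FedAvg server [2] is very simple: it sends one vector to the sampled clients and replaces that vector by the average of their replies. Most remedies for heterogeneity change this server by adding stored vectors or extra messages [3, 4, 8].

Gao et al. [1] present FedDC as a change to local training. Each client accumulates its past updates in a drift variable, uses that variable in a penalized objective, and uploads its model plus the drift. The server averages the uploads. They also observe that 15% participation is nearly as accurate as full participation. This design suggests a question: *if only the clients may be changed, how fast can FL converge, and how many clients must be active to match full participation?*

We answer it for strongly convex losses, with no similarity assumption on the clients. Our method rests on two observations. First, under a FedAvg server the mean of all drift variables can be read from the global model, so a client can center its own drift without communication. Second, a client can amplify its correction far beyond the usual stability limit if it postpones most of the correction to its next visit. On quadratics the amplification can be of order $\sqrt C$.

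We then prove that sampling noise stops every time-invariant linear client rule at this point, up to a logarithm. Hence about $N^{2/3}$ active clients are necessary and sufficient to match full participation on ill-conditioned quadratics. With one more vector on the server, $N^{1/2}$ suffice.

## 2. Related Work

Scaffold [3] and FedDyn [4] keep an average correction on the server. With exact local solutions, FedDyn is minibatch Point-SAGA [5, 6], which needs $O((N/C+\sqrt{N\kappa/C})\log(1/\epsilon))$ rounds [7]. 5GCS [8] attains this with finitely many local steps. TAMUNA [9] attains it for $C\ge2$ by also returning the new average to the clients that produced it. The dependence $\sqrt{N\kappa}$ is optimal for $C=1$ [10]. With several server vectors, minibatch acceleration reaches $N/C+\sqrt\kappa+\sqrt{N\kappa}/C$, using periodic full passes [11] or independent participation viewed as compression [12]. *None of these methods runs on an unchanged FedAvg server.*

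Finito [13], Walkman [14] and FedDR [15] maintain one shared vector as an average of client-held vectors. Our centering uses their invariant. We know of no $\sqrt{N\kappa}$ guarantee for these methods.

We borrow several other ideas. Giving a fresh gradient less weight than stored ones goes back to SAG [16], and FedExProx [17] extrapolates proximal steps on the server. The proof of Theorem 1 adapts [7], and one step for Theorem 2 uses linear coupling [18]. Our class of rules is in the spirit of the stationary linear methods of [19]. The first step of our lower bound is a gain-margin argument, as in [20]. *The new parts are the analysis of the amplified delayed drift and a matching limit on amplification, derived from sampling noise.*

## 3. Local Drift under Client Sampling

There are $N\ge2$ clients with $\mu$-strongly convex, $\beta$-smooth losses $L_i$, and $\kappa=\beta/\mu>1$. The goal is $w^*=\arg\min_w\frac1N\sum_iL_i(w)$. The active sets $C_t$ are independent uniform subsets of size $C$, and $p=C/N$. A **FedAvg server** sends $w^t$ to the clients in $C_t$ and sets $w^{t+1}$ to the average of their uploads.

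A method has **time constant** $T>1$ if every instance admits an $M$ such that

$$\mathbb E\|w^t-w^*\|^2\le M(1-1/T)^{2t}\quad\text{for all }t.$$

In our upper bounds, $M$ is a polynomial in $N,\kappa$ times $\|w^0-w^*\|^2+\frac1{N\mu^2}\sum_i\|\nabla L_i(w^*)\|^2$.

In FedDC, an active client trains $\theta_i$ with the penalty $\frac\alpha2\|\theta_i+h_i-w\|^2$, adds $\theta_i-w$ to $h_i$, and uploads $\theta_i+h_i$. Its objective also has a gradient correction term, which uses the previous updates and their average.

When $C<N$, FedDC has no resting state unless the clients share a minimizer. Indeed, suppose that every active set leaves the state unchanged. Then $\theta_i=w$ for all $i$, so the gradient correction vanishes. Aggregation forces every $C$ of the $h_i$ to sum to zero, so all $h_i=0$. Local descent then stays at $w$ only if $\nabla L_i(w)=0$ for every $i$. The obstacle is that each client uses its own drift where the mean drift is needed.

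## 4. Proposed Method

### 4.1. Objectives in FedCDD

We keep the penalized objective of FedDC and write

$$\Theta_i(w,h)=\arg\min_\theta\ L_i(\theta)+\frac\alpha2\|\theta+h-w\|^2 .$$

**Centering the drift.** Suppose each client starts a running sum at $pw^0$ and adds to it every displacement that it uploads. The mean of these $N$ sums is always $pw$. Subtracting $pw$ from its own sum therefore gives each client a correction whose mean over all clients is exactly zero.

**Delaying the drift.** A client applies a new correction with a small weight $a$ at once, and with a large weight $\gamma$ at its next visit. Return times are spread over about $1/p$ rounds, so the large corrections reach the model gradually.

### 4.2. Training Process

**FedCD (centering only).** Initialize $h_i=pw^0$. An active client computes $\theta_i=\Theta_i(w,h_i-pw)$, uploads $\theta_i$, and adds $\theta_i-w$ to $h_i$.

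**FedCDD (centering and delay).** Let $a=1/8$, $b=1/200$ and $\gamma\ge1$. Initialize $h_i=m_i=0$ and $z_i=pw^0$. An active client does the following.

1. Compute $\theta_i=\Theta_i(w,h_i)$, $\Delta_i=\theta_i-w$ and $s_i=h_i+\Delta_i$.
2. Upload $w+u_i$, where $u_i=a(s_i-m_i)+\gamma m_i-(z_i-pw)$.
3. Set $h_i\leftarrow h_i+b\Delta_i$, $m_i\leftarrow s_i$ and $z_i\leftarrow z_i+u_i$.

For comparison, the **server-assisted variant** drops $z_i$. Its clients upload $s_i-m_i$. Its server maintains $\bar m=\frac1N\sum_im_i$, and moves $w$ by $\gamma\bar m$ plus $a$ times the average upload before updating $\bar m$.

### 4.3. Convergence of FedCDD

**Theorem 1.** *With $\alpha=\sqrt{\mu\beta/p}$, FedCD has time constant $2(N/C+\sqrt{N\kappa/C})$.*

**Theorem 2.** *Let $j=3$ for FedCDD on general losses, $j=2$ for FedCDD on quadratic losses, and $j=1$ for the server-assisted variant on general losses. There is an absolute constant $c_0>0$ such that, if*

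$$\gamma\ge1,\qquad \gamma p\le c_0,\qquad \gamma^j\le c_0C,\qquad \alpha=\sqrt{\gamma\mu\beta/p},$$

*then the time constant is $O\big(1/p+\sqrt{\kappa/(\gamma p)}\big)$.*

Take the largest admissible $\gamma$. If there is none, then $1/p$ or $C$ is bounded by a constant, and we use FedCD. In all cases,

$$T=O\left(\frac NC+\sqrt\kappa+\frac{\sqrt{N\kappa}}{C^{(j+1)/(2j)}}\right).\tag{1}$$

Up to constants, both theorems still hold if $\Theta_i$ is replaced by $K=O((1+\beta/\alpha)\log(N\kappa))$ local gradient steps started at $w$. The proofs are in Appendix A.

### 4.4. Discussion

In expectation, one round of FedCDD moves the model exactly as the server-assisted variant would. The difference is that the stored momentum $\gamma\bar m$ is read from only $C$ clients. The variance of this reading scales as $\gamma^2/C$, which limits $\gamma$ to order $\sqrt C$. The next section shows that this limit is not specific to our method.

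## 5. Results and Analysis

**Linear client rules.** Let $L_i(w)=\frac12w^\top A_iw-y_i^\top w$ and $w^0=0$. A linear client rule acts separately on each eigendirection of $A_i$. For a direction with eigenvalue $\lambda$, write $w$ and $y_i$ for the corresponding coordinates. The client keeps a real state vector $x_i$, initially $x^0_\lambda y_i$. When active, it

$$\text{uploads }\ (1+\ell_\lambda)w+H_\lambda x_i\quad\text{and sets}\quad x_i\leftarrow F_\lambda x_i+g_\lambda w .$$

The finite state dimension and all coefficients may depend arbitrarily on $\lambda,N,C,\mu,\beta$. This covers any fixed linear combination of gradient steps, proximal steps and stored vectors. It includes FedAvg, FedCD, FedCDD, and FedDC without its gradient correction term, which needs a second broadcast vector.

**Theorem 3.** *Suppose that a linear client rule with a FedAvg server has time constant $T$ on all quadratic instances in $\mathbb R^3$. Then, for an absolute constant $c>0$,*

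$$T\ge c\left(\frac NC+\sqrt\kappa+\frac{\sqrt{N\kappa}}{C^{3/4}\log N}\right).$$

The proof is in Appendix B. The table omits the common term $N/C+\sqrt\kappa$.

| Method | FedAvg server | Losses | Time constant |
|---|---|---|---|
| FedDyn, 5GCS [7, 8] | no | general | $\sqrt{N\kappa}/C^{1/2}$ |
| FedCD | yes | general | $\sqrt{N\kappa}/C^{1/2}$ |
| FedCDD | yes | general | $\sqrt{N\kappa}/C^{2/3}$ |
| FedCDD | yes | quadratic | $\sqrt{N\kappa}/C^{3/4}$ |
| Lower bound for linear rules | yes | quadratic | $\sqrt{N\kappa}/(C^{3/4}\log N)$ |
| Server-assisted variant (the rate of [11, 12]) | no | general | $\sqrt{N\kappa}/C$ |

**Robustness to client sampling.** Let $\kappa\ge N$. On quadratics, a linear client rule attains the full-participation order $\sqrt\kappa$ once $C\ge N^{2/3}$. It cannot do so unless $C=\Omega(N^{2/3}/\log^{4/3}N)$.

**Value of one server vector.** For $C=\sqrt N$ and $\kappa\ge N$, the server-assisted variant has $T=O(\sqrt\kappa)$. Every linear client rule is slower by a factor $\Omega(N^{1/8}/\log N)$, although both exchange one vector in each direction.

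## 6. Conclusion

Drift correction on the clients alone gives accelerated convergence under client sampling. We determined the best rate of linear client rules on quadratics up to a logarithm. For general losses, the gap between the exponents $2/3$ and $3/4$ remains open. The lower bound does not cover nonlinear rules or rules that use the round index. Our analysis uses exact local gradients and a very small $c_0$, so the gain from delay is asymptotic. We report no experiments.

## A. Appendix: Convergence Proof of FedCDD

For vectors $x_1,\dots,x_N$, let $\bar x$ be their mean, $\langle x,y\rangle_N=\frac1N\sum_i\langle x_i,y_i\rangle$, and $\operatorname{Var}(x)=\min_c\|x-c\|_N^2$. The average over the active set has mean $\bar x$ and variance

$$\frac{N-C}{C(N-1)}\operatorname{Var}(x)\le\frac{\operatorname{Var}(x)}C.\tag{2}$$

We define local quantities for every client as if it were active. A superscript $+$ denotes the next round. In one-round inequalities, expectations are conditional on the past, and $\delta X=\mathbb EX^+-X$.

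**Normalization.** Put $h_i^*=-\nabla L_i(w^*)/\alpha$, which has mean zero. Subtract $w^*$ from $w$ and $\theta_i$. In FedCDD, subtract $h_i^*$ from $h_i,m_i,s_i$, and subtract $pw^*+\gamma h_i^*$ from $z_i$. In FedCD, subtract $pw^*+h_i^*$ from $h_i$. The algorithms keep their form, with penalty weight $1$ and losses

$$f_i(x)=\alpha^{-1}\big[L_i(w^*+x)-L_i(w^*)-\langle\nabla L_i(w^*),x\rangle\big].$$

Each $f_i$ has minimum $f_i(0)=0$ and constants $\mu'=\mu/\alpha$, $\beta'=\beta/\alpha$. With $s_i=-\nabla f_i(\theta_i)$, which agrees with step 1 of FedCDD,

$$G:=-\langle s,\theta\rangle_N\ge\max\Big\{\mu'\|\theta\|_N^2,\ \|s\|_N^2/\beta',\ \tfrac1N\textstyle\sum_if_i(\theta_i)\Big\}.\tag{3}$$

### A.1. Proof for Theorem 1

Let $e_i=h_i-pw$. Then $\bar e=0$ and $w-e_i=\theta_i-s_i$, so (3) gives

$$\|w\|^2+\|e\|_N^2=\|\theta-s\|_N^2\ge(1+\mu')\|\theta\|_N^2+(1+1/\beta')\|s\|_N^2 .$$

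Convexity gives $\mathbb E\|w^+\|^2\le\|\theta\|_N^2$. The family $e^+$ is obtained by replacing the active $e_i$ by $s_i$ and then centering. Hence $\mathbb E\|e^+\|_N^2\le(1-p)\|e\|_N^2+p\|s\|_N^2$.

For $V=(1+\mu')\|w\|^2+p^{-1}(1+1/\beta')\|e\|_N^2$, these inequalities give

$$\delta V\le-\mu'\|w\|^2-\|e\|_N^2/\beta'\le-\frac{V}{\max\{1+1/\mu',\,(1+\beta')/p\}}.$$

The maximum equals $1/p+\sqrt{\kappa/p}$. ∎

### A.2. Proof for Theorem 2

Take $c_0\le1/512$. Let $d_i=s_i-m_i$ and $r_i=\gamma m_i-z_i+pw$, so that $u_i=ad_i+r_i$. Since $\bar z=pw$, we have $\bar r=\gamma\bar m$. Let $\xi$ and $n$ be the sampling errors of the active averages of $d_i$ and $r_i$. Then

$$w^+=w+(\gamma-a)\bar m+a(\bar s+\xi)+n,\qquad \bar m^+=(1-p)\bar m+p(\bar s+\xi).\tag{4}$$

Define

$$D=\|\Delta\|_N^2,\quad J=\|m-h\|_N^2,\quad R=\frac{\operatorname{Var}(r)}{\gamma^2},\quad P=\frac\gamma p\|\bar m\|^2,$$

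and $\mathcal D=G+D+J+R+P$. In the server-assisted variant, $n=0$ and we set $R=0$. Since $d_i=\Delta_i-(m_i-h_i)$, (2) gives

$$\|d\|_N^2\le2(D+J),\qquad \mathbb E\|\xi\|^2\le\frac{2(D+J)}C,\qquad \mathbb E\|n\|^2\le\frac{\gamma^2R}C.\tag{5}$$

**Step 1: Client variables.** Using $h_i=s_i-\Delta_i$ and $\Delta_i=\theta_i-w$,

$$\frac{\delta\|h\|_N^2}{2bp}=\langle h,\Delta\rangle_N+\frac b2D=-G-\langle\bar s,w\rangle-\Big(1-\frac b2\Big)D.\tag{6}$$

An active client has $m_i^+-h_i^+=(1-b)\Delta_i$. Also, $r_i^+-p(w^+-w)$ equals $(\gamma-a)d_i$ for active clients and $r_i$ for the others. Bounding $\operatorname{Var}(r^+)$ by the mean squared distance to $\gamma\bar m+p(w^+-w)$, we get

$$\delta J/p\le D-J,\qquad \delta R/p\le-R+4D+4J+2P.\tag{7}$$

**Step 2: The global model.** Let $v=w+(\gamma-a)\bar m/p$. By (4), $v^+=v+\gamma(\bar s+\xi)+n$. Put $\omega=\gamma+(\gamma-a)/p\le2\gamma/p$. Since $\bar s=\bar m+\bar d$,

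$$\frac{\delta\|v\|^2}{2\gamma}=\langle\bar s,w\rangle+\Big(\omega-\frac\gamma2\Big)\|\bar m\|^2+\omega\langle\bar d,\bar m\rangle+\frac\gamma2\|\bar d\|^2+\frac{\mathbb E\|\gamma\xi+n\|^2}{2\gamma}.$$

Moreover, $\delta\|\bar m\|^2\ge2p\langle\bar d,\bar m\rangle+p^2\|\bar d\|^2$ and $\gamma-p\omega\le a$. Thus $Q=\frac1{2\gamma}\|v\|^2-\frac\omega{2p}\|\bar m\|^2$ satisfies

$$\delta Q\le\langle\bar s,w\rangle+2P+\tfrac18(D+J)+\gamma\mathbb E\|\xi\|^2+\mathbb E\|n\|^2.\tag{8}$$

The inner products in (6) and (8) cancel. It remains to control $P$.

**Step 3: Separating the noise on quadratics.** Let $M_i(x)=\min_\theta\{f_i(\theta)+\frac12\|\theta-x\|^2\}$. This function is nonnegative, convex and $1$-smooth, and $s_i=-\nabla M_i(w-h_i)$.

When $j=2$, we have $\nabla M_i(x)=B_ix$ with $0\prec B_i\preceq I$. Let $B$ be the mean of the $B_i$. Starting from zero, define

$$\tilde w^+=\tilde w+(\gamma-a)\tilde m-aB\tilde w+n,\qquad \tilde m^+=(1-p)\tilde m-pB\tilde w.$$

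Let $Z=\langle\tilde w,B\tilde w\rangle+\frac\gamma p\|\tilde m\|^2$. Let $W(\tilde w,\tilde m)$ be the sum of $Z$ along the noise-free trajectory from $(\tilde w,\tilde m)$. We claim that $W$ is finite and

$$\delta W\le-Z+50\,\mathbb E\|n\|^2.\tag{9}$$

For an eigenvalue $\lambda$ of $B$, set $g=\gamma p\lambda$ and $e=p+a\lambda-g$. Then $e\ge p+\lambda/16$ and $e+g\le1/4$. The corresponding $2\times2$ recursion has trace $2-e-g$ and determinant $1-e$, so it is stable.

From the initial point $(1,0)$, we have $\tilde m_0=0$ and $\tilde m_1=-p\lambda$. The Yule–Walker formulas for a second-order recursion give

$$\sum_t\tilde m_t^2=\frac{(2-e)(p\lambda)^2}{eg(4-2e-g)}\le\frac{(p\lambda)^2}{eg},\qquad \sum_t(\tilde m_{t+1}-\tilde m_t)^2=\frac{2(p\lambda)^2}{e(4-2e-g)}\le\frac{(p\lambda)^2}e.$$

Since $-p\lambda\tilde w_t=\tilde m_{t+1}-\tilde m_t+p\tilde m_t$, the sum of $Z$ is at most $3\lambda/e+2p/(\gamma e)\le50$. Therefore $W(n,0)\le50\|n\|^2$. As $W$ is quadratic and $\mathbb En=0$, (9) follows.

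Set $n'=0$ when $j=2$. In the other cases, set $n'=n$ and let $\tilde w,\tilde m,Z,W$ be zero. In all cases define

$$w'=w-\tilde w,\qquad m'=\bar m-\tilde m,\qquad s_i'=-\nabla M_i(w'-h_i).$$

Then (4) holds with $(w',m',\bar s',n')$ in place of $(w,\bar m,\bar s,n)$. Also,

$$\|s'-s\|_N^2\le Z,\qquad \tfrac\gamma p\|m'\|^2\ge P/2-Z.\tag{10}$$

**Step 4: Controlling the momentum.** Let $q=(16\gamma-1)p$, so that $15\gamma p\le q\le16\gamma p\le1/32$. Introduce an auxiliary point $x$ and a function $\Psi$ by

$$x^+=(1-q)x+q(w'+\bar s'),\qquad \Psi(x,h)=\frac1N\sum_iM_i(x-h_i)-\frac12\|h\|_N^2.$$

The point $x^+$ is determined before the clients are sampled.

Let $\mathcal B(x)=\Psi(x,h)-\Psi(w',h)+\langle\bar s',x-w'\rangle\ge0$. Convexity and smoothness give $\mathcal B(x^+)\le(1-q)\mathcal B(x)+\frac q2\|\bar s'\|^2$. Multiplying by $1+q$ and rearranging,

$$\Psi(x^+,h)-\Psi(x,h)\le-q\langle\bar s',w'-x\rangle-\tfrac q4\|\bar s'\|^2-q\mathcal B(x^+).$$

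Put $s_i''=-\nabla M_i(x^+-h_i)$. Smooth convexity gives $\|s''-s'\|_N^2\le2\mathcal B(x^+)$. Since $\Psi$ is concave in $h$, updating $h$ raises $\Psi(x^+,h)$ in expectation by at most

$$bp\langle s''-h,\Delta\rangle_N=bp\big(D+\langle s''-s,\Delta\rangle_N\big)\le bp\big(2D+\mathcal B(x^+)+Z\big).$$

As $bp\le q$, we obtain

$$\delta\Psi\le-q\langle\bar s',w'-x\rangle-\tfrac q4\|\bar s'\|^2+bp(2D+Z).\tag{11}$$

Now write $w'-x=\varepsilon+m'/(16p)$. Our choice of $q$ gives

$$\varepsilon^+=(1-q)\varepsilon+a'\bar s'+\xi/16+n',\qquad a'=\tfrac1{16}-q\in[\tfrac1{32},\tfrac1{16}].$$

Expanding squares,

$$\frac{\delta\|\varepsilon\|^2}{2a'}\le\langle\bar s',\varepsilon\rangle-q\|\varepsilon\|^2+\frac{\|\bar s'\|^2}{16}+\frac{\mathbb E\|\xi\|^2}8+32\,\mathbb E\|n'\|^2,$$

$$\frac{\delta\|m'\|^2}{32p^2}\le\frac{\langle\bar s',m'\rangle}{16p}-\frac{\|m'\|^2}{32p}+\frac{\|\bar s'\|^2}{16}+\frac{\mathbb E\|\xi\|^2}{32}.$$

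Multiply these two inequalities by $q$ and add (11). The inner products cancel. With

$$\mathcal E=\frac1p\Big[\Psi(x,h)+\frac{q\|\varepsilon\|^2}{2a'}+\frac{q\|m'\|^2}{32p^2}\Big],$$

we get from (10) that

$$\delta\mathcal E\le-\tfrac15P-p\|\varepsilon\|^2+2bD+Z+512\gamma\big(\mathbb E\|\xi\|^2+\mathbb E\|n'\|^2\big).\tag{12}$$

**Step 5: The potential.** Define

$$V=\frac{100\|h\|_N^2}p+\frac J{3p}+\frac R{40p}+Q+15\mathcal E+16W.$$

Combine (6)–(9) and (12). Apart from the noise terms, the coefficients of $G,D,J,R,P,Z$ and $p\|\varepsilon\|^2$ in the bound on $\delta V$ are at most

$$-1,\quad-\tfrac14,\quad-\tfrac1{10},\quad-\tfrac1{40},\quad-\tfrac9{10},\quad-1,\quad-15.$$

The noise terms total $O(\gamma\mathbb E\|\xi\|^2+\mathbb E\|n\|^2+\gamma\mathbb E\|n'\|^2)$. By (5), this is $O(\gamma^j/C)\mathcal D$ in each of the three cases. For small enough $c_0$,

$$\delta V\le-\tfrac1{80}\big(\mathcal D+Z+p\|\varepsilon\|^2\big).\tag{13}$$

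**Step 6: The rate.** The auxiliary variables do not affect the algorithm. We may therefore start them at any round $t$, with $x=w$ and $\tilde w=\tilde m=0$. By (3),

$$\|w\|^2\le2G/\mu'+2D,\qquad \|h\|_N^2\le2\beta'G+2D,\qquad \Psi(w,h)\le(1+\beta')G.$$

Also, $Q\le\|w\|^2/\gamma+P/p$, and the last two terms of $\mathcal E$ are $O(P/p)$. At the starting round, therefore,

$$V\le O(T_\gamma)\,\mathcal D,\qquad T_\gamma:=\frac1{\gamma\mu'}+\frac{1+\beta'}p.$$

Suppose first that $j\ne2$. Then $V\ge0$, because $Q\ge-P/p$ and $15\mathcal E\ge(6P-7.5\|h\|_N^2)/p$. Summing (13) gives, for an absolute constant $c_1$,

$$S_t:=\sum_{k\ge t}\mathbb E\mathcal D_k\le c_1T_\gamma\,\mathbb E\mathcal D_t.\tag{14}$$

Hence $S_{t+1}=S_t-\mathbb E\mathcal D_t\le(1-1/(c_1T_\gamma))S_t$.

For $j=2$, we replace nonnegativity of $V$ by a continuity argument. Fix $\alpha$. The state $(w,h,m,z)$ evolves on the subspace $\bar z=pw$ by independent random linear maps, and $\mathcal D$ is a positive definite quadratic form there. Let $\varrho(\gamma)$ be the spectral radius of the induced map on second moments. It is continuous in $\gamma$.

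If $\varrho(\gamma)<1$, the state tends to zero in mean square. So do the auxiliary variables, which follow stable linear recursions driven by the state. Then $\mathbb EV\to0$, so (14) holds from every initial state, and $\varrho(\gamma)\le1-1/(c_1T_1)$. Thus $\varrho$ avoids the interval $(1-1/(c_1T_1),1)$ on the admissible range of $\gamma$. At $\gamma=1$ the case $j=3$ applies, so $\varrho(1)<1$. By continuity, $\varrho<1$ on the whole range, and (14) holds there.

Finally, the stated $\alpha$ gives $T_\gamma=1/p+2\sqrt{\kappa/(\gamma p)}$. Initially $J=R=P=0$ and $G+D=O(\|w\|^2+\|h\|_N^2)$. Together with $\|w\|^2\le(2/\mu'+2)\mathcal D$, this gives the claimed rate and prefactor. ∎

### A.3. Finitely Many Local Steps

Run $K$ gradient steps of size $1/(\alpha+\beta)$ from $w$ on the penalized objective. The result is within $\tau\|\theta_i-w\|$ of the exact minimizer $\theta_i$, where $\tau=(1+\alpha/\beta)^{-K}$. The centering invariant is unaffected. Keep all quantities in the analysis defined through the exact minimizers.

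Let $X$ collect the normalized state and the auxiliary variables, and let "poly" denote a polynomial in $N,\kappa$. The exact next state has norm at most $\mathrm{poly}\cdot\|X\|$. The local errors move it by at most $\tau\,\mathrm{poly}\cdot\|X\|$. The gradient of $V$ vanishes at zero and is poly-Lipschitz. Hence $\delta V$ changes by at most $\tau\,\mathrm{poly}\cdot\|X\|^2$.

The decrease in (13), and that in A.1, is at least $\|X\|^2/\mathrm{poly}$. So $K=O((1+\beta/\alpha)\log(N\kappa))$ steps preserve half of it. On quadratics the iteration remains linear, so the continuity argument also applies. ∎

## B. Appendix: Proof of the Lower Bound

We use the notation of Section 5. Put $r=1-1/T$ and $\Omega=\{s\in\mathbb C:|1+s|>r\}$, and define the rational functions

$$U_\lambda(s)=\ell_\lambda+pH_\lambda\big((s+p)I-pF_\lambda\big)^{-1}g_\lambda,\qquad \Lambda(s)=\frac{s-U_\beta(s)}{s-U_\mu(s)}.$$

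Fast convergence of the mean forces $\Lambda$ to be large. Finite sampling variance forces it to be small at some $s$ of order at most $p\log^2N$.

### B.1. The Mean Iterate

First take $A_i=\mu I$, $y_1=e_1$, and $y_i=0$ for $i>1$. With probability $(1-p)^t$, client 1 has not been active before round $t$, and then $w^t=0\ne w^*$. Hence $r^2\ge1-p$, which gives

$$T\ge1/p.\tag{15}$$

Next, for $\tau\in[0,1]$, take $y_i=e_1$ and $A_i=\mu I+(\beta-\mu)v_iv_i^\top$, where

$$v_i=\big(\sqrt\tau,\ \sqrt{1-\tau}\cos(2\pi i/N),\ \sqrt{1-\tau}\sin(2\pi i/N)\big).$$

The mean of $v_iv_i^\top$ maps $e_1$ to $\tau e_1$. Thus the first coordinate of $w^*$ is $1/(\mu+\tau(\beta-\mu))$.

The active set is independent of the current state. In each local eigendirection, therefore,

$$\mathbb Ex_i^{t+1}=((1-p)I+pF_\lambda)\,\mathbb Ex_i^t+pg_\lambda\,\mathbb Ew^t.$$

Let $\Phi_\tau(s)=s\sum_t\mathbb E[w_1^t](1+s)^{-t-1}$ and $V_\lambda=H_\lambda((s+p)I-pF_\lambda)^{-1}x_\lambda^0$. Transforming this recursion and the server update gives

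$$\Phi_\tau=s\,\frac{V_\mu+\tau(V_\beta-V_\mu)}{s-U_\mu-\tau(U_\beta-U_\mu)}.$$

By the assumed rate, $\Phi_\tau$ has no pole in $\Omega$, and $\Phi_\tau(0)=1/(\mu+\tau(\beta-\mu))$. This value is not affine in $\tau$, so $U_\beta\not\equiv U_\mu$. We may therefore write

$$\Phi_\tau=\rho_0+\frac{\rho_1}{\phi-\tau},\qquad \phi=\frac{s-U_\mu}{U_\beta-U_\mu},$$

where $\rho_0,\rho_1$ are rational functions independent of $\tau$, and $\rho_1\not\equiv0$. It follows that

$$\Lambda=\frac{\phi-1}\phi=\frac{\Phi_{1/2}-\Phi_0}{\Phi_1-\Phi_{1/2}},\qquad \Lambda(0)=\kappa,\qquad \Lambda(\infty)=1.$$

The nonconstant function $\phi$ omits $[0,1]$ on $\Omega$. Otherwise, by the open mapping theorem, infinitely many points of $\Omega$ would map into $[0,1]$. At one of them, $\rho_0$ is finite and $\rho_1\ne0$, so some $\Phi_\tau$ would have a pole there. Consequently,

$$\Lambda\ \text{ omits }\ (-\infty,0]\cup\{\infty\}\ \text{ on }\Omega.\tag{16}$$

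Thus $\Lambda^{-1/2}$ is analytic with positive real part on $\Omega\cup\{\infty\}$, and it is real for real $s$. The map $s\mapsto r/(1+s)$ takes this domain onto the unit disk. For $s>0$, Harnack's inequality gives

$$\sqrt{\frac\kappa{\Lambda(s)}}\le\frac{1+r}{1-r}\cdot\frac{1+s-r}{1+s+r}\le\min\{2T,\ 1+sT\}.\tag{17}$$

Letting $s\to\infty$ yields $T\ge\sqrt\kappa/2$. With (15), this proves Theorem 3 if $p>1/2$ or $N<4$. From now on, assume $p\le1/2$ and $N\ge4$.

### B.2. Sampling Noise Bounds the Delayed Response

Fix $\lambda\in\{\mu,\beta\}$ and drop this subscript. Put $H^{(k)}=H((I+F)/2)^k$ and $c_k=H^{(k)}g$. We claim that

$$c_k^2\le18C\,(3/2)^k\quad\text{for all }k\ge0.\tag{18}$$

Take $A_i=\lambda I$, $y_1=e_1$, and $y_i=0$ for $i>1$. Consider only the first coordinate. For $t\ge1$, let $\sigma_t^2$ be the expected conditional variance of $w^t$ given the state in round $t-1$. Set $\sigma_0=0$ and $\Sigma=\sum_t\sigma_t^2$. The assumed rate gives $\Sigma<\infty$.

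Also $\Sigma>0$. Otherwise, by (2), all clients would always propose the same upload as client 2. Since client 2 starts in state zero, induction would give $w^t=0$ for all $t$, although $w^*\ne0$.

Let $X_k^t$ be the average of $\mathbb E(H^{(k)}(x_i^t-x_j^t))^2$ over pairs $i\ne j$, and let $X_k=\sum_tX_k^t$. By (2), $\sigma_{t+1}^2=\frac{1-p}{2C}X_0^t$. Hence $X_0\le4C\Sigma$.

Let $p_0$ and $p_1$ be the probabilities that neither or exactly one of two given clients is active. If exactly one of $i,j$ is active, the next value of $H^{(k)}(x_i-x_j)$ is

$$H^{(k+1)}(x_i^t-x_j^t)\pm Y_{ij}^t,\qquad Y_{ij}^t=c_kw^t+\tfrac12H^{(k)}(F-I)(x_i^t+x_j^t),$$

with both signs equally likely. Therefore

$$X_k^{t+1}\ge p_0X_k^t+p_1X_{k+1}^t+p_1\operatorname*{avg}_{i\ne j}\mathbb E(Y_{ij}^t)^2.\tag{19}$$

To bound the last term for $t\ge1$, condition on the state in round $t-1$. Let $\chi$ be the indicator vector of $C_{t-1}$. Then $w^t=\langle u,\chi\rangle$ for a fixed $u\in\mathbb R^N$, and $x_i^t$ is affine in $\chi_i$. So $Y_{ij}^t$ is affine in $\chi$, with coefficient $c_ku_l$ on $\chi_l$ for every $l\notin\{i,j\}$.

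By (2), the variance of a linear form in $\chi$ is a fixed multiple of the sum of squared deviations of its coefficients from their mean. Deleting the two coefficients indexed by $i,j$ cannot increase that sum. Deleting a uniformly random pair from $u$ retains the fraction $(N-3)/(N-1)\ge1/3$ of its sum on average. Hence the last average in (19) is at least $c_k^2\sigma_t^2/3$.

Now sum (19) over $t$. Since $(1-p_0)/p_1=1+\frac{C-1}{2(N-C)}\le\frac32$, induction on $k$ shows that every $X_k$ is finite and

$$X_{k+1}+c_k^2\Sigma/3\le\tfrac32X_k.$$

Thus $X_k\le4C\Sigma(3/2)^k$. Dividing by $\Sigma$ proves (18).

### B.3. Proof for Theorem 3

Set $\zeta=2p/(s+2p)$. Expanding the resolvent gives

$$U_\lambda(s)=\ell_\lambda+\frac\zeta2\sum_{k\ge0}c_k\zeta^k.$$

By (18), $|c_k|\le5\sqrt C\,2^k$. The identity therefore extends analytically to $|\zeta|\le1/4$, where $|U_\lambda-\ell_\lambda|\le2\sqrt C$. This region contains all real $s$ with $s\ge6p$ or $|s|\ge5$.

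**The immediate response is bounded.** Suppose $|\ell_\beta-\ell_\mu|>20\sqrt C$. Consider the points one quarter and three quarters of the way from $\ell_\mu$ to $\ell_\beta$. One of them, say $s$, has $|s|>5$, so $s\in\Omega$. It is more than $5\sqrt C$ from both endpoints, so it lies strictly between $U_\mu(s)$ and $U_\beta(s)$. Then $\Lambda(s)<0$, contrary to (16). Hence

$$|U_\beta(s)-U_\mu(s)|\le24\sqrt C\qquad\text{for }s\ge6p.\tag{20}$$

**The denominator cannot stay small.** With the coefficients for $\lambda=\mu$,

$$f(\zeta):=\frac{s-U_\mu(s)}{s+2p}=1-\zeta-\frac{\ell_\mu\zeta}{2p}-\frac{\zeta^2}{4p}\sum_{k\ge0}c_k\zeta^k.$$

Let $f_n$ be its Taylor polynomial of degree $n=\lceil\log_2(4N)\rceil$. On $[0,1/4]$,

$$|f-f_n|\le(\sqrt C/p)\,2^{-n}\le1/4.$$

Let $M_0=\max_{[0,1/4]}|f_n|$, which is at least $f_n(0)=1$. Markov's polynomial inequality gives $|f_n'|\le8n^2M_0$ on this interval. So $|f_n(\zeta_0)|\ge M_0/2$ for some $\zeta_0\in[1/(16n^2),1/4]$. The corresponding $s_0$ satisfies

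$$6p\le s_0\le32pn^2,\qquad |s_0-U_\mu(s_0)|\ge s_0/4.$$

By (20), $\Lambda(s_0)\le1+96\sqrt C/s_0$. By (15), $s_0T\ge1$. Substituting into (17),

$$\kappa\le4T^2\min\{1,s_0\}^2\Big(1+\frac{96\sqrt C}{s_0}\Big)\le388\,T^2s_0\sqrt C=O\Big(T^2\,\frac{C^{3/2}\log^2N}N\Big).$$

Thus $T=\Omega\big(\sqrt{N\kappa}/(C^{3/4}\log N)\big)$. Together with (15) and $T\ge\sqrt\kappa/2$, this proves Theorem 3. ∎
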